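# Low-Tubal-Rank Tensor Completion with Erasure-Robust Factors Under Ill-Conditioned Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies low-rank tensor completion (LRTC) when the t-product is induced by a known real invertible transform with arbitrary condition number $\kappa$. Consider an $n_1\times n_2\times n_3$ tensor of tubal rank at most $r$, and put $n=\min\{n_1,n_2\}$ and $\bar n=\max\{n_1,n_2\}$. We assume that the concatenated factors of its transform-domain slices stay well conditioned when a small constant fraction of their rows is erased. This forces $rn_3\le n$, and it holds with high probability for Gaussian factors when $rn_3\le n/2$. Given a bound $\delta_0$ on the norm of the tensor, a polynomial-time algorithm reaches error $\varepsilon\delta_0$ from uniformly random entries at sampling rate $O\big((r/n)\log^{10}(\bar n\kappa\log(1/\varepsilon))\big)$. For polynomially conditioned transforms, this matches the degrees of freedom up to logarithmic factors. In contrast, for Gaussian factors and even $n_3\gtrsim\log\bar n$, we construct a polynomially conditioned transform under which every slice-weighted tensor nuclear norm misses exact recovery at all sampling rates up to $1/4$. The main tool is a bound on a nuclear-to-Frobenius norm ratio that does not depend on the transform.

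## I. Introduction

Color images, spectral images and videos are naturally stored as third-order tensors, and many of their entries are often missing. LRTC seeks to recover a tensor $\mathcal X$ from its entries on an index set $\Omega$ through the model
$$\min_{\mathcal Z}\ \operatorname{rank}_t(\mathcal Z)\quad\text{s.t.}\quad \mathcal P_\Omega(\mathcal Z)=\mathcal P_\Omega(\mathcal X).$$
To define the tubal rank $\operatorname{rank}_t$, one applies an invertible matrix $L$ along the third mode and takes the largest rank of the resulting slices $\bar Z^{(l)}$ [2]. The usual convex surrogate is the tensor nuclear norm (TNN). With slice weights $w_l$, it gives
$$\min_{\mathcal Z}\ \sum_{l=1}^{n_3}w_l\|\bar Z^{(l)}\|_*\quad\text{s.t.}\quad \mathcal P_\Omega(\mathcal Z)=\mathcal P_\Omega(\mathcal X).\tag{1}$$

Fan, Zhang, Wang, Zhao and Huang [1] replace the TNN by its scale-invariant ratio to a tensor Ky Fan norm. With the Ky Fan $r$ norm in the denominator, this ratio attains its least value, one, exactly on nonzero tensors of tubal rank at most $r$. They present the use of a general invertible transform as a main difference from the earlier nuclear-to-Frobenius ratio [3]. Their recovery guarantee, however, is local. It also requires a null space property that incomplete entrywise sampling cannot have, because a tensor supported on one unobserved entry has tubal rank one.

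Two questions are therefore left open. Can a tensor be completed efficiently from nearly as few entries as it has parameters when the transform is far from orthogonal? Can a method that goes beyond the TNN then save more than a constant factor?

The obstacle is cancellation. If $L$ is ill conditioned, two tensors of low tubal rank can be very close while their slices are far apart. The TNN of their difference is then no longer controlled by its Frobenius norm. We restore this control by adapting the nuclear norm to the current estimate.

The contributions of this paper are as follows. They concern tensors with *erasure-robust factors* (Definition III.3). This condition requires $rn_3\le n$, but it places no restriction on the singular values of the slices.

- We prove that an adapted nuclear-to-Frobenius ratio is $O(\sqrt{rn_3})$ for every linear image of the unfolded tensor, whatever the transform (Theorem IV.1).
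- We give a polynomial-time completion algorithm for every real invertible $L$. Its sampling rate is $r/n$ times a polynomial in $\log\bar n$, $\log\kappa$ and $\log\log(1/\varepsilon)$ (Theorem V.1). It thus approximates a global minimizer of the Ky Fan $r$ ratio model, and it recovers integer tensors exactly.
- For Gaussian factors with $n_3$ even and $\log\bar n\lesssim n_3\le n/(2r)$, we exhibit a transform with $\kappa=O(\bar n^7)$ under which (1) is inexact for all weights, even when a quarter of the entries is observed (Theorem IV.2). On the same instances, our algorithm reaches exponentially small error at rate $O((r/n)\log^{10}\bar n)$.

Section II reviews related work, and Section III fixes the notation. Section IV presents the ratio bound and the failure of the TNN. Section V develops the algorithm and its guarantee, and Section VI concludes. The longer proofs are in the appendices.

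## II. Related Work

### A. Recovery guarantees

Near-optimal guarantees for TNN completion under incoherence are known for the Fourier transform [4], for scaled orthogonal transforms [5], and for unitary transforms [6]. For those transforms they need fewer logarithms than ours and no bound on $n_3$. Ge et al. [7] allow non-orthogonal transforms, with a sampling condition that deteriorates with their conditioning. Theorem IV.2 shows that some deterioration is unavoidable for (1). Even the Eckart–Young property of the t-SVD holds only for special transforms [8].

One may instead ignore $L$. Each frontal slice has rank at most $rn_3$, and order-optimal matrix completion [9], [10] applies to it if it is incoherent. This costs a factor $n_3$ more than the parameter count. Efficient methods for general low-rank tensors [11], [12] have sample bounds of order at least the rank times $\sqrt{n_1n_2n_3}$. For square slices this is an excess of $\sqrt{n_3}$. Other kinds of side information are exploited in [13], [14]. To our knowledge, no earlier guarantee is nearly linear in $r\bar nn_3$ and polylogarithmic in $\kappa$.

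### B. Techniques

Several ingredients come from earlier work. Discarding heavy rows, completing what remains, and then repairing the discarded part follows Kelner, Li, Liu, Sidford and Tian [15]. Our assumption is the erasure robustness of Fickus and Mixon [16], and it is close to the subspace regularity of [15]. Renormalizing atoms after a projection is the principle of rank-aware pursuit [17]. We also use skeleton approximation [18] and maximum-volume pivoting [19]. Reusing randomness after a randomly shifted rounding is an idea of Saks and Zhou [20].

## III. Notations and Preliminaries

Tensors are calligraphic, matrices are uppercase, and index sets are sans serif. All quantities are real. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The rows of $Y$ indexed by $\mathsf I$ form $Y_{\mathsf I}$. The frontal slices $X^{(k)}$ of $\mathcal X$ are called *frames*, and those indexed by $\mathsf K$ form $\mathcal X_{\mathsf K}$. We write $\kappa=\|L\|\|L^{-1}\|$ and use $C$ for absolute constants. A *sample of rate $\rho$* contains each index independently with probability $\rho$.

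**Definition III.1 (tubal rank [2]).** The transform-domain slices of $\mathcal X$ are the frames of $\mathcal X\times_3L$, namely $\bar X^{(l)}=\sum_kL_{lk}X^{(k)}$. The tubal rank is their largest rank.

**Definition III.2 (erasure robustness).** Let $0<\gamma<1$ and $\nu\ge2$. A nonzero matrix $V$ with $d$ rows is *$(\gamma,\nu)$-robust* if
$$\|V_{\mathsf J^c}z\|\ge\nu^{-1}\|V\|\|z\|\quad\text{for all } z \text{ and all } |\mathsf J|\le\gamma d .$$

Every column submatrix of a robust matrix is robust. Moreover,
$$\|y_{\mathsf J}\|^2\le(1-\nu^{-2})\|y\|^2\quad\text{for } y\in\operatorname{range}(V),\ |\mathsf J|\le\gamma d.\tag{2}$$

**Definition III.3 (tensor class).** We write $\mathcal X\in\mathfrak T_L(r,\gamma,\nu)$ if
$$\bar X^{(l)}=U_lC_lV_l^T,\qquad U_l\in\mathbb R^{n_1\times r},\quad V_l\in\mathbb R^{n_2\times r},$$
where the $C_l\in\mathbb R^{r\times r}$ are arbitrary and both $U=[U_1,\dots,U_{n_3}]$ and $V=[V_1,\dots,V_{n_3}]$ are $(\gamma,\nu)$-robust.

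We use three published facts.

- **(F1)** [21] If $\Gamma$ is a $d\times R$ standard Gaussian matrix and $R\le d$, then each of the events $\sigma_{\min}(\Gamma)<\sqrt d-\sqrt R-t$ and $\|\Gamma\|>\sqrt d+\sqrt R+t$ has probability at most $e^{-t^2/2}$.
- **(F2)** [22] Let $Z_i$ be independent centered $d_1\times d_2$ matrices with $\|Z_i\|\le b$. Suppose that $\|\sum\mathbb EZ_iZ_i^T\|$ and $\|\sum\mathbb EZ_i^TZ_i\|$ are at most $v$. Then $\mathbb P(\|\sum Z_i\|\ge t)\le(d_1+d_2)\exp(-t^2/(2v+2bt/3))$.
- **(F3)** [23] Let $\mathbb B$ be a compact convex set of diameter $D$, let $Z$ be a point, and let $g>0$. Using $O(1+D^2/g)$ linear maximizations over $\mathbb B$, the Frank–Wolfe method finds $\hat F\in\mathbb B$ with $\max_{F\in\mathbb B}\langle Z-\hat F,F-\hat F\rangle\le g$.

**Lemma III.1 (Gaussian factors).** A $d\times R$ standard Gaussian matrix with $R\le d/2$ is $(10^{-3},22)$-robust with probability at least $1-2e^{-d/100}$.

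*Proof.* There are at most $(1000e)^{d/1000}\le e^{0.008d}$ admissible sets $\mathsf J$. Apply (F1) with $t=0.2\sqrt d$. With the stated probability, $\|V\|\le1.91\sqrt d$ and $\sigma_{\min}(V_{\mathsf J^c})\ge0.09\sqrt d$ for all of them. ∎

## IV. A Fractional Bound Independent of the Transform

Let $\mathcal Y\in\mathfrak T_L(r,\gamma,\nu)$ have $K$ frames, and let $a_l$ be the columns of $L^{-1}$. Put $m=n_1K$ and $R=rK$. Stacking the frames vertically gives the *unfolding*
$$Y=\sum_{l=1}^KW_lV_l^T=WV^T\in\mathbb R^{m\times n_2},\qquad W_l=a_l\otimes U_lC_l .$$
The columns of $W_l$ lie in the known $n_1$-dimensional space $\mathbb W_l=a_l\otimes\mathbb R^{n_1}$.

**Definition IV.1 (adapted nuclear norm).** For a linear map $\Phi$ from $\mathbb R^m$ to a Euclidean space, let
$$\|F\|_{*,\Phi}=\min\Big\{\sum_l\|F_l\|_*:\ F=\sum_lF_l,\ \operatorname{range}(F_l)\subseteq\Phi\mathbb W_l\Big\}.$$
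The value is $+\infty$ if there is no such decomposition.

If $\Phi$ is the identity and $L$ is orthogonal, this is the TNN. Let $P_l$ be the orthogonal projector onto $\Phi\mathbb W_l$. Its rank is at most $n_1$.

**Proposition IV.1 (duality).** For every $Z$,
$$\max_{\|F\|_{*,\Phi}\le1}\langle Z,F\rangle=\max_l\|P_lZ\|.$$

*Proof.* We have $\langle Z,F_l\rangle=\langle P_lZ,F_l\rangle\le\|P_lZ\|\|F_l\|_*$. A leading singular pair of the largest $P_lZ$ gives equality. ∎

**Theorem IV.1 (ratio bound).** For every invertible $L$, every $\mathcal Y\in\mathfrak T_L(r,\gamma,\nu)$ and every $\Phi$,
$$\|\Phi Y\|_{*,\Phi}\le\nu\sqrt R\,\|\Phi Y\|_F .$$

*Proof.* Take $F_l=\Phi W_lV_l^T$, which has rank at most $r$. Then
$$\sum_l\|F_l\|_*\le\sqrt r\,\|V\|\sum_l\|\Phi W_l\|_F\le\sqrt R\,\|V\|\,\|\Phi W\|_F\le\nu\sqrt R\,\|\Phi WV^T\|_F .\qquad∎$$

We will choose $\Phi$ to remove the part of the column space that has already been learned. However small the remainder $\Phi Y$ is, it obeys the same ratio bound. The next theorem shows that slice weights cannot replace this adaptation.

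**Theorem IV.2 (failure of the weighted TNN).** Let $n_3$ be even, with $3200\log\bar n\le n_3\le n/(2r)$. There is a transform $L$ with $\kappa\le3\cdot10^6\bar n^7$ that has the following property. Let $\bar X^{(l)}=U_lV_l^T$ with independent standard Gaussian factors, and let $\Omega$ be an independent sample of rate $\rho\le1/4$. With probability at least $1-1/\bar n$, simultaneously for all nonzero weight vectors $w\ge0$, every minimizer $\hat{\mathcal X}$ of (1) satisfies
$$\|\hat{\mathcal X}-\mathcal X\|_F\ge10^{-11}\bar n^{-15}\|\mathcal X\|_F .$$

The weights may depend on the data. The theorem excludes exact and exponentially accurate recovery by (1), but it does not exclude a coarse approximation. Its proof is in Appendix A.

## V. Low-Rank Tensor Completion by Deflation

### A. One deflation round

Put $\mu=1/(40\nu^2)$ and keep the notation of Section IV. A round improves an estimate of $Y$ on all but a few rows. It reads entries of a fixed matrix $M$ close to $Y$. The parameters $\beta,\zeta\in(0,1/2]$ control the fraction of lost rows and the failure probability.

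**Algorithm 1 (one round).** The inputs are a row set $\mathsf I$, an estimate $\hat Y$ of $Y_{\mathsf I}$, a level $\delta>0$, and three independent samples $\Omega_1,\Omega_2,\Omega_3$ of rate $q$.

1. *Deflation.* Let the columns of $Q$ be the left singular vectors of $\hat Y$ with singular value above $\mu\delta/\sqrt R$. Let $\mathsf I_1$ index the rows of $Q$ with squared norm at most $2R/(\mu^2\beta m)$, and put $Q_1=Q_{\mathsf I_1}$. Let $\Pi$ project onto the left singular vectors of $Q_1$ with singular value above $\mu$.
2. *Regression.* Put $Y_0=Q_1Q^T\hat Y$ and
$$Y_1=Y_0+q^{-1}\Pi\,\mathcal P_{\Omega_1}(M_{\mathsf I_1}-Y_0),\qquad G=M_{\mathsf I_1}-Y_1 .$$
3. *Screening.* Call an entry of $G$ *large* if its modulus exceeds $\tau$, where $\tau^2=8\delta^2/(\gamma\beta\zeta mn_2)$. Delete each row in which $\Omega_2$ reveals more than $q\gamma n_2/2$ large entries. Let $\mathsf I^+$ index the remaining rows. Let $G^\tau$ be $G_{\mathsf I^+}$ with its large entries set to zero.
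4. *Projection.* Define
$$\Phi y=\big[(I-\Pi)\big((I-QQ^T)y_{\mathsf I}\big)_{\mathsf I_1}\big]_{\mathsf I^+},\qquad \mathbb B=\{F:\|F\|_{*,\Phi}\le2\nu\sqrt R\,\delta\}.$$
Apply (F3) to $q^{-1}\mathcal P_{\Omega_3}(G^\tau)$ with $g=\mu^2\delta^2$ to obtain $\hat F$. Return $\mathsf I^+$ and $\hat Y^+=(Y_1)_{\mathsf I^+}+\hat F$.

**Lemma V.1 (contraction).** Let $\mathcal Y\in\mathfrak T_L(r,\gamma,\nu)$. Suppose that $\|\hat Y-Y_{\mathsf I}\|_F\le\delta$, that $\|M-Y\|_F\le\mu\delta$, and that
$$q\ge C\,\frac{\nu^{12}\,r\log(\bar n/\zeta)}{\gamma\beta\zeta\,n}.\tag{3}$$
Then, with probability at least $1-4\zeta$,
$$|\mathsf I\setminus\mathsf I^+|\le2\beta m\quad\text{and}\quad\|\hat Y^+-Y_{\mathsf I^+}\|_F\le\Big(1-\frac1{4\nu^2}\Big)\delta .$$

The conditioning of $L$ does not enter this lemma. Its proof is in Appendix B.

### B. From rows to frames

Running the rounds on a tensor and on its framewise transpose yields most rows and most columns of most frames. The next lemma completes such a frame.

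**Lemma V.2 (cross completion).** Let $X=UDV^T$, where $U$ and $V$ are $(\gamma,\nu)$-robust and $D$ is arbitrary. Let $|\mathsf I^c|\le\gamma n_1$ and $|\mathsf J^c|\le\gamma n_2$. Suppose that $\|R_1-X_{\mathsf I}\|_F\le\eta$ and $\|R_2-X_{:,\mathsf J}\|_F\le\eta$ for some $\eta>0$. If $\hat A$ minimizes
$$\|A(R_1)_{:,\mathsf J}-R_2\|_F^2+\eta^2\|A\|_F^2,$$
then $\|\hat AR_1-X\|_F\le6\nu^2\sqrt{n_1}\,\eta$.

*Proof.* The matrices $A=UU_{\mathsf I}^\dagger$ and $A'=(VV_{\mathsf J}^\dagger)^T$ have norm at most $\nu$. They satisfy $X=AX_{\mathsf I}$ and $X_{\mathsf I}=X_{\mathsf I,\mathsf J}A'$.

Put $a=2\nu\sqrt{n_1}$. The objective at $A$ is at most $((\nu+1)^2+n_1\nu^2)\eta^2\le a^2\eta^2$. Hence $\|\hat A\|\le a$, and the residual of $\hat A$ is at most $a\eta$. The triangle inequality gives $\|(\hat A-A)X_{\mathsf I,\mathsf J}\|_F\le(2a+1)\eta$. Therefore
$$\|\hat AR_1-X\|_F\le a\eta+(2a+1)\nu\eta\le3a\nu\eta.\qquad∎$$

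Once some frames are known, the others form a smaller problem of the same type.

**Lemma V.3 (elimination).** For each nonempty $\mathsf K\subseteq[n_3]$, one can find in polynomial time a set $\mathsf M$ with $|\mathsf M|=|\mathsf K|$ such that $L'=L_{\mathsf M,\mathsf K}$ is invertible and $B=L'^{-1}L_{\mathsf M,\mathsf K^c}$ satisfies $\|B\|\le2n_3\kappa$. If $\mathcal X\in\mathfrak T_L(r,\gamma,\nu)$, then
$$\mathcal Y=\mathcal X_{\mathsf K}+\mathcal X_{\mathsf K^c}\times_3B\ \in\ \mathfrak T_{L'}(r,\gamma,\nu).$$

*Proof.* Let $Q$ be an orthonormal basis of the range of $L_{:,\mathsf K}$. Select rows of $Q$ greedily by their distance from the span of those already selected. Each selected distance is at least $n_3^{-1/2}$, so $|\det Q_{\mathsf M}|\ge n_3^{-n_3/2}$.

While some entry of $QQ_{\mathsf M}^{-1}$ exceeds $2$ in modulus, exchange the corresponding rows. By Cramer's rule, this at least doubles $|\det Q_{\mathsf M}|$. Since $|\det Q_{\mathsf M}|\le1$, there are at most $n_3\log_2n_3$ exchanges.

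At the end, $\|L_{:,\mathsf K}L'^{-1}\|=\|QQ_{\mathsf M}^{-1}\|\le2n_3$. Thus $\|L'^{-1}\|\le2n_3\|L^{-1}\|$, which bounds $\|B\|$. Finally, the frames of $\mathcal Y\times_3L'$ are the slices $\bar X^{(l)}$ with $l\in\mathsf M$, and their factors remain robust. ∎

This step uses the tubal rank rather than the average rank. We do not control which slices survive, so each must have rank at most $r$.

### C. Completion algorithm

For an accuracy $\varepsilon\in(0,1/2]$ and a failure probability $\alpha\in(0,1/2]$, set
$$d=n_1n_2n_3,\quad t_*=\lceil\log_2(1/\varepsilon)\rceil,\quad \omega=\frac{\alpha}{8d^{3/2}t_*},\quad b=\lceil4\log(2t_*/\alpha)\rceil,$$
$$S=\lfloor\log_2n_3\rfloor+1,\quad \Lambda=10^3\nu^4\bar n^2\kappa,\quad T=\lceil4\nu^2\log(\Lambda^{S+1}/\omega)\rceil,$$
$$\beta=\frac{\gamma}{8T},\qquad \zeta=\frac1{80TS}.$$

**Algorithm 2 (one pass).** The inputs are an estimate $\mathcal X^0$, a level $\delta$, and $6TS$ independent samples of rate $q$. Start with $\mathsf K=[n_3]$. For $s=1,\dots,S$, as long as $\mathsf K\ne\emptyset$, put $\eta_s=\omega\delta\Lambda^{s-S-1}$ and do the following.

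1. Compute $L'$ and $B$ by Lemma V.3. With $\hat{\mathcal X}_{\mathsf K^c}$ denoting the frames stored so far, put
$$\mathcal M=\mathcal X_{\mathsf K}+\hat{\mathcal X}_{\mathsf K^c}\times_3B,\qquad \hat{\mathcal Y}=\mathcal X^0_{\mathsf K}+\mathcal X^0_{\mathsf K^c}\times_3B .$$
The entries of $\mathcal M$ are known wherever $\mathcal X_{\mathsf K}$ is observed.
2. Starting from all rows of the unfolding of $\hat{\mathcal Y}$, run $T$ rounds with data $\mathcal M$, transform $L'$ and fresh samples. Round $t=0,\dots,T-1$ uses the level $\max\{\eta_s,(1-\tfrac1{4\nu^2})^t\Lambda\delta\}$. Make a second such run with every frame transposed.
3. Consider each frame $k$ that lost at most $\gamma n_1$ rows in the first run and at most $\gamma n_2$ columns in the second. Complete it by Lemma V.2 with $\eta=\eta_s$. Subtract the corresponding frame of $\hat{\mathcal X}_{\mathsf K^c}\times_3B$ and store the result as $\hat X^{(k)}$. Then remove all these frames from $\mathsf K$.

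Return $\hat{\mathcal X}$, with any unstored frame set to zero.

**Algorithm 3 (completion).** The inputs are the entries of $\mathcal X$ on a sample $\Omega$ of rate $\rho$, a bound $\delta_0\ge\|\mathcal X\|_F$, and $L,r,\gamma,\nu,\rho,\varepsilon,\alpha$.

1. Define $q$ by $1-\rho=(1-q)^{6TSb}$. Give each index of $\Omega$ a vector of $6TSb$ independent Bernoulli($q$) labels, conditioned to be nonzero. This produces $6TSb$ independent samples of rate $q$.
2. Put $\mathcal X_0=0$ and $\delta_t=2^{-t}\delta_0$. For $t=1,\dots,t_*$, draw $\xi_t$ uniformly from $[0,h_t)$, where $h_t=\delta_t/\sqrt d$. Let $\operatorname{Round}_t$ round each entry to the nearest point of $\xi_t+h_t\mathbb Z$.
3. For $t=0,\dots,t_*-1$, run $b$ passes from $(\mathcal X_t,\delta_t)$ on separate groups of samples. Apply $\operatorname{Round}_{t+1}$ to their entrywise median to obtain $\mathcal X_{t+1}$. The same samples are used for every $t$.

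Return $\mathcal X_{t_*}$.

### D. Complexity

We count real arithmetic operations and treat the SVD as a primitive. There are at most $2TSbt_*$ rounds. By (F3), each needs $O(\nu^6rn_3)$ linear maximizations. By Proposition IV.1, each maximization needs at most $n_3$ SVDs of size at most $\bar nn_3\times\bar n$. All other steps are standard linear algebra. The total cost is polynomial in $\bar n$, $\nu$, $\log\kappa$, $\log(1/\varepsilon)$ and $\log(1/\alpha)$.

### E. Convergence analysis

**Lemma V.4 (one pass).** Let $\mathcal X\in\mathfrak T_L(r,\gamma,\nu)$, and let $\mathcal X^0$ be fixed with $\|\mathcal X^0-\mathcal X\|_F\le\delta$. If (3) holds, Algorithm 2 returns $\hat{\mathcal X}$ with $\|\hat{\mathcal X}-\mathcal X\|_F\le\omega\delta$ with probability at least $9/10$.

**Theorem V.1 (recovery).** Let $L$ be any real invertible matrix. Fix $\mathcal X\in\mathfrak T_L(r,\gamma,\nu)$ with $\|\mathcal X\|_F\le\delta_0$, and let $\varepsilon,\alpha\in(0,1/2]$. If
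$$\rho\ \ge\ C\,\frac{\nu^{18}}{\gamma^2}\cdot\frac rn\cdot\ell^{10},\qquad \ell=\log\frac{\bar n\,\nu\,\kappa\,\log_2(1/\varepsilon)}{\alpha},\tag{4}$$
then the output of Algorithm 3 is within $\varepsilon\delta_0$ of $\mathcal X$ in Frobenius norm, with probability at least $1-\alpha$.

Both proofs are in Appendix B. We record two special cases.

- **(I) Exact recovery.** Suppose that $\mathcal X\in\mathfrak T_L(r,\gamma,\nu)$ has integer entries and that $\delta_0\ge1$. Taking $\varepsilon=1/(3\delta_0)$ and rounding the output recovers $\mathcal X$ exactly. The bit length of the entries enters (4) only through its logarithm.
- **(II) Gaussian factors.** Suppose that the transform-domain factors are standard Gaussian, that $rn_3\le n/2$, and that $\kappa\le\bar n^{O(1)}$. By Lemma III.1, a rate $O((r/n)\log^{10}\bar n)$ gives error $2^{-\bar n}\delta_0$ with probability at least $1-1/\bar n-4e^{-n/100}$. This includes the instances of Theorem IV.2.

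**Remark V.1.** Tensors of tubal rank $r$ have $r(n_1+n_2-r)n_3\ge(r/n)\,n_1n_2n_3$ degrees of freedom. For fixed $\gamma$ and $\nu$, the rate (4) exceeds this count by a factor $O(\ell^{10})$. We have not optimized the exponents.

## VI. Conclusions

For tensors with erasure-robust factors, efficient completion does not need an orthogonal transform. An adapted nuclear-to-Frobenius ratio reduces the cost of ill conditioning to a power of $\log\kappa$. The weighted TNN, by contrast, can miss exact recovery at a constant sampling rate.

The assumption limits the result to $rn_3\le\min\{n_1,n_2\}$. The guarantee concerns the algorithm given here, rather than the ADMM of [1], and we report no numerical experiments. It remains open whether the bound on $n_3$ and the remaining dependence on $\kappa$ can be removed.

## Appendix A. Proof of Theorem IV.2

*The transform.* Put $h=n_3/2$. Let $\Gamma$ be an $n_3\times h$ standard Gaussian matrix, and put $E=\Gamma(\Gamma^T\Gamma)^{-1/2}$. Let $\Omega_{ij}$ be the set of observed positions in tube $(i,j)$, first for $\rho=1/4$.

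By Hoeffding's inequality, $|\Omega_{ij}|\le3n_3/8$ except with probability $e^{-n_3/32}$. Applying (F1) with $t=0.05\sqrt{n_3}$ then gives $\sigma_{\min}(\Gamma_{\Omega_{ij}}^T)\ge0.044\sqrt{n_3}$ and $\|\Gamma\|\le1.76\sqrt{n_3}$. Consequently,
$$\|E_{\Omega_{ij}}^Tx\|\ge\|x\|/40\quad\text{for all } i,j,x,\tag{5}$$
except with probability $3\bar n^2e^{-n_3/800}\le3\bar n^{-2}$. Fix a value of $\Gamma$ for which this bound holds over $\Omega$ alone. Property (5) passes to subsets of $\Omega$, so the bound holds for all $\rho\le1/4$.

Complete $E$ to an orthogonal matrix $[E,E']$, with columns $e_c$ and $e'_c$. Put $\theta=10^{-6}\bar n^{-7}$, and let $L^{-1}$ have the columns
$$a_{2c-1}=e_c,\qquad a_{2c}=e_c+\theta e'_c,\qquad c=1,\dots,h.$$
Then $\kappa\le(2+\theta^2)/\theta\le3\cdot10^6\bar n^7$.

*Merging two slices lowers the nuclear norm.* Write $H_l=\bar X^{(l)}$ and $\sigma=\|U\|\|V\|$. By Lemma III.1, except with probability $4e^{-n/100}$,
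$$\sigma/484\le\|H_l\|\le\sigma\quad\text{for all } l .$$
Choose a leading right singular vector $v_l$ as a function of $H_l^TH_l$, and put $u_l=H_lv_l/\|H_l\|$. By left rotation invariance, $u_l$ is uniform on the sphere and independent of $v_l$ and of the other slices. A coordinate of such a vector has density at most $\sqrt{n_1}/2$. Hence, except with probability $\bar n^{-3/2}$, every pair $\{l,l'\}=\{2c-1,2c\}$ satisfies
$$|u_l^Tu_{l'}-v_l^Tv_{l'}|\ge\bar n^{-3}.\tag{6}$$
The three exceptional probabilities sum to less than $1/\bar n$. Assume that none of these events occurs.

For such a pair, put $\Delta=\|H_l\|_*+\|H_{l'}\|_*-\|H_l+H_{l'}\|_*$. Choose $O$ with $\|O\|\le1$ and $\langle O,H_l+H_{l'}\rangle=\|H_l+H_{l'}\|_*$. Let
$$g=\max_{i\in\{l,l'\}}(1-u_i^TOv_i).$$
Expanding both slices in their SVDs writes $\Delta$ as a sum of nonnegative terms, and shows that $\Delta\ge g\sigma/484$.

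For $i\in\{l,l'\}$, both $\|Ov_i-u_i\|$ and $\|O^Tu_i-v_i\|$ are at most $\sqrt{2g}$. We also have
$$u_l^Tu_{l'}-v_l^Tv_{l'}=u_l^T(u_{l'}-Ov_{l'})+(O^Tu_l-v_l)^Tv_{l'} .$$
Thus (6) gives $g\ge\bar n^{-6}/8$, and $\Delta\ge\sigma\bar n^{-6}/3872$.

*A better feasible point.* Normalize the weights so that the largest is $w_l=1$, and let $l'$ be the partner of $l$. Replace $(H_l,H_{l'})$ by $(0,H_l+H_{l'})$. Since $\Delta\le2\|H_l\|_*$, the objective decreases by
$$(1-w_{l'})\|H_l\|_*+w_{l'}\Delta\ge\Delta/2 .$$
Tube $(i,j)$ changes by $\pm\theta H_l(i,j)e'_c$. By (5), this change can be cancelled on $\Omega_{ij}$ by adding $Ez_{ij}$ with $\|z_{ij}\|\le40\theta|H_l(i,j)|$. This amounts to adding the coordinates of $z_{ij}$ to entry $(i,j)$ of the odd-numbered slices. Because $hr\le n/4$, the objective increases by at most
$$\sqrt{hn}\cdot40\theta\|H_l\|_F\le20n\theta\sigma\le2\cdot10^{-5}\sigma\bar n^{-6}.$$
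The resulting tensor is feasible, and its objective is lower than that of $\mathcal X$ by at least $10^{-4}\sigma\bar n^{-6}$.

The objective is $\sqrt{nn_3}$-Lipschitz in the transform domain, where $\mathcal X$ has norm at most $\sqrt{rn_3}\,\sigma$. Every minimizer therefore has relative error at least $10^{-4}\bar n^{-15/2}$ in that domain. Returning to the original domain loses at most a factor $\kappa$, which proves the theorem. ∎

## Appendix B. Proofs of Convergence

### A. Proof of Lemma V.1

Robustness gives $K\le n$, so $m\le\bar n^2$. We also use $R/m=r/n_1$.

*Deflation.* Since $\operatorname{rank}Y\le R$, Weyl's inequality gives $\sigma_{R+i}(\hat Y)\le\delta/\sqrt i$. Hence $Q$ has at most $2R/\mu^2$ columns, and $|\mathsf I\setminus\mathsf I_1|\le\beta m$.

Put $P^\perp=I-QQ^T$, and let $P_V$ project onto $\operatorname{range}(V)$. Since $Y=YP_V$,
$$\|P^\perp Y_{\mathsf I}\|_F\le\|Y_{\mathsf I}-\hat Y\|_F+\|P^\perp\hat Y\|\,\|P_V\|_F\le(1+\mu)\delta .$$
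By construction, $\|(I-\Pi)Q_1\|\le\mu$ and $\Pi\preceq\mu^{-2}Q_1Q_1^T$. In particular, $\Pi_{ii}\le2R/(\mu^4\beta m)$.

*Regression.* Write
$$D:=M_{\mathsf I_1}-Y_0=(P^\perp Y_{\mathsf I})_{\mathsf I_1}+Q_1Q^T(Y_{\mathsf I}-\hat Y)+(M-Y)_{\mathsf I_1}.\tag{7}$$
Then $\|D\|_F\le3\delta$. Independence of the sampled entries and (3) give
$$\mathbb E\|q^{-1}\Pi\mathcal P_{\Omega_1}(D)-\Pi D\|_F^2\le\frac1q\sum_{i,j}\Pi_{ii}D_{ij}^2\le\frac{18r\delta^2}{q\mu^4\beta n_1}\le\zeta\mu^2\delta^2 .$$
Thus $\|G-(I-\Pi)D\|_F\le\mu\delta$, except with probability $\zeta$. Condition on such a sample $\Omega_1$. Applying $I-\Pi$ to (7) yields
$$G=(I-\Pi)(P^\perp Y_{\mathsf I})_{\mathsf I_1}+N,\qquad\|N\|_F\le3\mu\delta .\tag{8}$$
In particular, $\|G\|_F\le2\delta$.

*Screening.* The matrix $G$ has at most $4\delta^2/\tau^2=\gamma\beta\zeta mn_2/2$ large entries. The expected number of deleted rows is therefore at most $\beta\zeta m$. By Markov's inequality, more than $\beta m$ rows are deleted with probability at most $\zeta$.

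By Chernoff's bound, a row with more than $\gamma n_2$ large entries survives with probability at most $e^{-q\gamma n_2/8}\le\zeta/m$. Except with probability $2\zeta$, we thus have $|\mathsf I\setminus\mathsf I^+|\le2\beta m$, and every remaining row has at most $\gamma n_2$ large entries. Condition on such a sample $\Omega_2$.

Put $F=\Phi Y$. By (8), $G_{\mathsf I^+}=F+N_{\mathsf I^+}$ and $\|F\|_F\le(1+\mu)\delta$. Theorem IV.1 shows that $F\in\mathbb B$. Every row of $F$ lies in $\operatorname{range}(V)$, so (2) gives
$$\|G^\tau-F\|_F\le\sqrt{1-\nu^{-2}}\,\|F\|_F+\|N\|_F\le\Big(1-\frac1{2\nu^2}+4\mu\Big)\delta .\tag{9}$$

*Projection.* Put $Z=q^{-1}\mathcal P_{\Omega_3}(G^\tau)-G^\tau$. The matrices $G^\tau$ and $P_l$ do not depend on $\Omega_3$. Hence $P_lZ$ is a sum of independent centered matrices, one for each entry, each of norm at most $\tau/q$. The two variance terms in (F2) are at most $\tau^2n_2/q$ and $\tau^2\operatorname{tr}(P_l)/q\le\tau^2n_1/q$.

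Let $\ell_0=\log(K(m+n_2)/\zeta)$. By (3), $q\bar n\ge\ell_0$. Then (F2) and a union bound give, except with probability $\zeta$,
$$\max_l\|P_lZ\|\le2\tau\sqrt{\bar n\ell_0/q}.$$
By Proposition IV.1 and (3),
$$|\langle Z,F-\hat F\rangle|\le4\nu\sqrt R\,\delta\cdot2\tau\sqrt{\frac{\bar n\ell_0}q}=\delta^2\sqrt{\frac{512\,\nu^2r\ell_0}{q\gamma\beta\zeta n}}\le\mu^2\delta^2 .$$
The stopping rule gives $\langle G^\tau+Z-\hat F,F-\hat F\rangle\le\mu^2\delta^2$. Therefore
$$\|F-\hat F\|_F^2\le\|F-G^\tau\|_F\|F-\hat F\|_F+2\mu^2\delta^2,$$
and so $\|F-\hat F\|_F\le\|F-G^\tau\|_F+2\mu\delta$. Finally,
$$Y_{\mathsf I^+}-\hat Y^+=(Y-M)_{\mathsf I^+}+N_{\mathsf I^+}+(F-\hat F).$$
By (9), its norm is at most $(1-\frac1{2\nu^2}+10\mu)\delta=(1-\frac1{4\nu^2})\delta$. The exceptional probabilities sum to $4\zeta$. ∎

### B. Proof of Lemma V.4

Let $e_s$ be the Frobenius error of all frames stored by the end of stage $s$, with $e_0=0$. We show by induction that, unless a round fails, stage $s$ at least halves $|\mathsf K|$ and gives $e_s\le8\nu^2\bar n\eta_s$.

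Let $\mathcal Y$ be the tensor of Lemma V.3 at stage $s$. The induction hypothesis and the choice of $\Lambda$ give
$$\|\mathcal M-\mathcal Y\|_F\le2n_3\kappa\,e_{s-1}\le\mu\eta_s,\qquad\|\hat{\mathcal Y}-\mathcal Y\|_F\le(1+2n_3\kappa)\delta\le\Lambda\delta .$$
These tensors depend only on samples from earlier stages, and every level used in this stage is at least $\eta_s$. Thus Lemma V.1 applies to each round, conditionally on the past. It also applies to the transposed run, because Definition III.3 and (3) are symmetric in the first two modes.

By the choice of $T$, both runs end with error at most $\eta_s$. The first loses at most $2\beta Tn_1|\mathsf K|=\gamma n_1|\mathsf K|/4$ rows. At most a quarter of the frames can therefore lose more than $\gamma n_1$ rows. The same holds for columns, so at least half of the frames qualify in step 3.

Each frame of $\mathcal Y$ has the form required by Lemma V.2. The newly stored frames therefore have total error at most
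$$6\nu^2\sqrt{n_1|\mathsf K|}\,\eta_s+\|\mathcal M-\mathcal Y\|_F\le7\nu^2\bar n\eta_s .$$
Since $e_{s-1}\le\mu\eta_s$, the induction is complete.

After at most $S$ stages, $\mathsf K$ is empty and the error is at most $8\nu^2\bar n\omega\delta/\Lambda\le\omega\delta$. There are at most $2TS$ rounds, so the failure probability is at most $8TS\zeta=1/10$. ∎

### C. Proof of Theorem V.1

We have $S\le C\ell$, $b\le C\ell$, $T\le C\nu^2\ell^2$ and $\log(\bar n/\zeta)\le C\ell$. Also $q\ge\rho/(6TSb)$. Condition (3) therefore holds once
$$\rho\ge C\nu^{12}\gamma^{-2}(r/n)\,\ell\,T^3S^2b,$$
which follows from (4).

It remains to justify the reuse of samples. Define $\mathcal X_0^\circ=0$ and $\mathcal X_t^\circ=\operatorname{Round}_t(\mathcal X)$ for $t\ge1$. These tensors satisfy $\|\mathcal X^\circ_t-\mathcal X\|_F\le\delta_t$. They depend only on $\mathcal X$ and the shifts, so they are independent of the samples.

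Fix $t$, and consider the $b$ passes started from $(\mathcal X_t^\circ,\delta_t)$. By Lemma V.4 and Hoeffding's inequality, more than half of them succeed, except with probability $e^{-b/4}$. Their median is then within $\omega\delta_t$ of $\mathcal X$ in every entry. This holds for all $t<t_*$, except with probability $t_*e^{-b/4}\le\alpha/2$.

The probability that some entry of $\mathcal X$ lies within $\omega\delta_t$ of a decision boundary of $\operatorname{Round}_{t+1}$ is at most
$$d\cdot\frac{2\omega\delta_t}{h_{t+1}}=4d^{3/2}\omega=\frac{\alpha}{2t_*}.$$
Outside a total probability $\alpha$, step $t$ therefore maps $\mathcal X_t^\circ$ to $\mathcal X_{t+1}^\circ$ for every $t<t_*$. By induction, $\mathcal X_t=\mathcal X_t^\circ$ for all $t$. The output has error at most $\delta_{t_*}\le\varepsilon\delta_0$. ∎
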